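# Human–AI Hypothesis Testing with Untrusted Judges: An Area Law for the Optimal Cost, Tight up to One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the prevalence of a binary label is at most $p_0$ or at least $p_1=p_0+\varepsilon$, using a prepaid pool of i.i.d. items, exact human review, and finitely many AI judges. The judges may have different prices, continuous reports and arbitrarily dependent errors. Both testing errors must be at most $\alpha\le1/4$ however the judges behave. We show that the optimal cost is governed by the area $A$ under the cost–error curve, which gives the least error in labeling one item at each expected budget. Let $B=(p_1c_{\rm data}+A+\varepsilon c_{\rm H})/\varepsilon^2$, where $c_{\rm data}$ and $c_{\rm H}$ are the prices of an item and of a human label. For $p_1\le3/4$, the optimal expected cost lies between $B\log(1/\alpha)$ and $\lceil\log_2(p_1/\varepsilon)\rceil B\log(1/\alpha)$, up to universal constants. Both ends are attained. The lower bound covers all adaptive policies, and it works by converting any inexpensive valid test into inexpensive, accurate item-level classifiers. We also determine the exact first-order cost as $\alpha\to0$. For a prescribed pool size, one policy attains it at every fixed data distribution, with no prior calibration.

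## 1. Introduction

An organization that audits generated code, clinical notes or chatbot responses usually has several automated evaluators. It can call a small classifier, a mid-sized language model or an expensive reasoning model. It can call a model repeatedly, and it can let one answer determine the next call. Human experts remain the reference standard.

These evaluators serve two tasks. The first is to label individual items. This is the purpose of model cascades and routers, whose performance is reported as a curve of error against cost (Chen et al. 2023, Hu et al. 2024). The second is to certify a statement about the population, such as a bound on its failure rate.

Ham, Zhao, Jasin and Yang (2026) formulate the second task as a cost-minimization problem. They solve it to first order for one judge whose report distribution given the label is finite and known. In that model the two tasks can be very different. A poor labeler may still support a cheap test, because its known bias can be subtracted. They list several judges, continuous reports, composite hypotheses and learning during the test as open directions.

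In many audits, however, the conclusion must hold even if the judges' error rates differ from what the auditor believes. We take up all four directions under that requirement and ask: *which property of a collection of untrusted judges determines the cost of a valid test?*

**Contributions and main results.** Our main contribution answers this question up to one logarithm. Let $\operatorname{err}(c)$ be the least probability of mislabeling one item at expected cost $c$, and let $A$ be the area under this curve. For $p_1\le3/4$ and $\alpha\le1/4$, Theorem 3 shows that the optimal cost is

$$
\Big(\frac{p_1c_{\rm data}}{\varepsilon^2}+\frac{A}{\varepsilon^2}+\frac{c_{\rm H}}{\varepsilon}\Big)\log\frac1\alpha ,
$$

up to universal constants and a factor of at most $\lceil\log_2(p_1/\varepsilon)\rceil$. The three terms pay for the items, for measuring them, and for checking the judges. The number of judges, their prices and their dependence enter only through $A$.

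The difficult direction is the lower bound. A test can consult different judges on different items and combine weak signals across the pool, without labeling any item reliably. We show that every valid test of this kind nevertheless contains a family of good classifiers.

Second, the logarithm is necessary. Theorem 4 gives two systems of judges whose areas agree up to a constant and whose optimal costs lie at opposite ends of the range.

Third, Theorem 5 identifies the exact first-order cost as $\alpha\to0$. For a prescribed pool size, it is attained by a policy that knows nothing about the judges. We also show that a pilot sample cannot in general recover the known-accuracy cost while keeping the overall errors at level $\alpha$.

**Relation to existing approaches.** The optimality results we know of for untrusted judges concern one judge, or a specified family of estimators or allocations. Our lower bound holds at each data distribution and each error level, against all policies. The policy behind the upper bound is a multilevel estimator. Its near-optimality among all policies follows from the area bound.

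**Organization of the paper.** Section 2 discusses earlier work and Section 3 states the model. Section 4 develops the lower bound. Section 5 gives the multilevel policy, the area law and its tightness. Section 6 treats first-order optimality, and Section 7 concludes. Proofs are in the e-companion.

## 2. Literature Review

### 2.1. Prediction-Powered Inference and Testing by Betting

Prediction-powered and active inference correct machine predictions with sampled human labels (Angelopoulos et al. 2023, Zrnic and Candès 2024). Angelopoulos et al. (2025) optimize cost for one weak and one strong rater. Cowen-Breen et al. (2026) and Brawand et al. (2026) allocate a budget among several predictors within families of linear estimators. Dorner et al. (2025) limit the savings from a judge that is no more accurate than the model it evaluates.

Xu et al. (2024) and Csillag et al. (2025) build sequential tests by betting on inverse-probability-weighted estimates. Zhou et al. (2026) derive the growth-optimal labeling design for one judge. They prove it first-order optimal among tests that bet on the prediction-powered estimate. Our Theorem 1 shows that bets of a more general form lose nothing against arbitrary policies, with any number of judges. It is a design-level version of the known duality between divergence and betting (Honda and Takemura 2010, Larsson et al. 2025).

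### 2.2. Multiphase Sampling and Multilevel Estimation

Selective verification of a fallible classifier is classical (Tenenbein 1970). Our upper bound uses the telescoping estimator of multilevel Monte Carlo (Giles 2008) with randomized levels (Rhee and Glynn 2015). Its first stage estimates a variance proxy, as in Dagum et al. (2000). Kahalé (2021) proves a lower bound within a class of multilevel estimators. Our bound places no restriction on the estimator or on routing within an item.

### 2.3. Active Hypothesis Testing and Query Complexity

Max–min divergence bounds originate with Chernoff (1959); see also Garivier and Kaufmann (2016). The prepaid pool, nested queries and full-label fallback come from Ham et al. (2026). Lee and Valiant (2021) reduce adaptive estimation of a mixture of coins to rules for a single coin, as Lemma 1 does for items. Combining minimax duality with a vote over repeated runs is the idea behind the hard-core lemma (Impagliazzo 1995), and Ben-David and Blais (2020) develop it for ratios of cost to score. The additional step here is to control all budgets at once with a renewal inequality. That step produces an area, rather than a bound at one point of the curve.

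## 3. Model Setup

### 3.1. AI Outputs

An item is a vector $\omega=(X,R_1,\dots,R_K)$. The label $X\in\{0,1\}$ is revealed by a human at price $c_{\rm H}>0$. The report $R_j$ takes values in a standard Borel space and is revealed by judge $j$ at price $c_j>0$. Repeated calls to one model count as separate judges.

Items are i.i.d. with an arbitrary law $P$. For $0<p_0<p_1<1$ and $\varepsilon=p_1-p_0$, the hypotheses are

$$
H_0=\{P:P(X=1)\le p_0\},\qquad H_1=\{P:P(X=1)\ge p_1\}.
$$

### 3.2. Feasible Policies

A policy buys a fixed number $N$ of items at price $c_{\rm data}>0$ each. It then queries sources on items in any adaptive, randomized order, and finally chooses a hypothesis. It may return to earlier items. With $S$ denoting its spending on queries, its total cost is $C=c_{\rm data}N+S$.

**Definition 1 (Feasible policy).** A policy is feasible at level $\alpha\in(0,1/4]$ if it errs with probability at most $\alpha$ under every $P\in H_0\cup H_1$.

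We write $\operatorname{KL}$ for Kullback–Leibler divergence and $\operatorname{kl}$ for its Bernoulli version. Put $L=\log(1/\alpha)$ and $k_\alpha=\operatorname{kl}(1-\alpha\|\alpha)$. Then $k_\alpha\ge\frac12(L-\log\frac43)\ge0.39L$, and $k_\alpha/L\to1$ as $\alpha\to0$.

### 3.3. Optimal Cost

Fix a channel, meaning a conditional law of $(R_1,\dots,R_K)$ given $X$. Let $P_h$ be the law with this channel and prevalence $p_h$. The optimal cost is

$$
C^*(\alpha)=\inf_{\text{feasible policies}}\ \max_{h\in\{0,1\}}\mathbb E_{P_h}[C].
$$

This is the objective of Ham et al. (2026) with a stronger validity requirement. A policy may be tailored to the channel to reduce its cost, but its error guarantee may not rely on the channel.

### 3.4. The Cost–Error Curve

A *design* is a randomized adaptive rule for querying one item. Its *record* consists of its random seed, its queries and their answers. A *classifier* is a design together with a guess of $X$ computed from the record. Classifiers may query the human.

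**Definition 2 (Curve and area).** Let $\operatorname{err}(c)$ be the infimum of the error probability under $P_0$ over classifiers with expected query cost at most $c$ under $P_0$. Set

$$
A=\int_0^\infty\operatorname{err}(c)\,dc .
$$

The curve is nonincreasing and vanishes for $c\ge c_{\rm H}$.

## 4. Lower Bound on the Optimal Cost

We reduce a policy to a design, replace the design by a bet, and turn the bet into classifiers.

### 4.1. Information Quantities

Let $P^D$ be the law of the record of design $D$ when the item has law $P$. For $P\in H_h$, define

$$
I_P(c)=\sup_{D:\ \mathbb E_P[\text{cost of }D]\le c}\ \inf_{Q\in H_{1-h}}\operatorname{KL}(P^D\|Q^D),
\qquad
\rho_P=\inf_{c>0}\frac{c}{I_P(c)} .
$$

Thus $\rho_P$ is the lowest price of a unit of information that holds against every opposing law. The record contains the seed, so divergence is linear under mixtures of designs. Hence $I_P$ is concave. It is also nondecreasing, and $I_P(0)=0$.

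**Lemma 1 (Reduction to one item).** Every feasible policy and every $P\in H_0\cup H_1$ satisfy

$$
N\,I_P\big(\mathbb E_P[S]/N\big)\ge k_\alpha .
$$

In particular, $\mathbb E_P[S]\ge\rho_Pk_\alpha$.

### 4.2. Supporting Results for the Lower Bound

A *bet* is a design together with a payoff $W$ computed from its record and bounded between positive constants. It is *fair against $H_0$* if, for some $\lambda\ge0$,

$$
\mathbb E[W\mid\omega]\le1+\lambda(X-p_0)\quad\text{for every item }\omega. \tag{1}
$$

The expectation is over the seed only. Fairness against $H_1$ is defined with $p_1-X$ in place of $X-p_0$. The *growth* of a bet under $P$ is $\mathbb E_P\log W$.

By the Borel isomorphism theorem, we may identify each report space with a closed subset of $\{0,1\}^{\mathbb N}$. Call a bet *simple* if its seed takes finitely many values with rational probabilities, its payoffs are rational, and it reads only a bounded number of digits of each report. There are countably many simple bets.

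**Theorem 1 (Information equals growth).** Let $P\in H_h$ and $c>0$. Every bet that is fair against $H_{1-h}$ and has expected cost at most $c$ under $P$ has growth at most $I_P(c)$. Moreover, $I_P(c)$ is the supremum of the growth over simple fair bets with expected cost below $c$.

Condition (1) holds item by item. This is what connects a population test to individual labels.

The next bound holds however accurate the judges are.

**Lemma 2 (Verification floor).** Under $P_0$, every feasible policy uses at least $k_\alpha/\log\frac{1-p_0}{1-p_1}$ human labels in expectation. This remains true with an unlimited supply of items, provided that the policy stops almost surely. Also $\rho_{P_0}\ge(1-p_1)c_{\rm H}/\varepsilon$.

### 4.3. The Area Lower Bound

**Theorem 2 (Area lower bound).** For every system of judges and every $\eta\in(0,1/2)$,

$$
\rho_{P_0}\ \ge\ \frac{(1-2\eta)^2}{2\varepsilon^2}\Big(A-\frac{\varepsilon c_{\rm H}}{\eta}\Big). \tag{2}
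$$

The idea is as follows. A fair bet with good growth must nearly attain equality in (1) on most items. A suitable transform of its payoff is therefore a nearly unbiased signal of the item's own label. Repeating the bet on the *same* item gives a random walk whose drift reveals that label. The sum of the error probabilities over all numbers of repetitions is the expected time that the walk spends on the wrong side of zero. Renewal theory bounds this time by the variance divided by the squared drift.

With $P_0$ fixed and $\varepsilon\to0$, (2) gives $\rho_{P_0}\ge(\frac12-o(1))A/\varepsilon^2$. The constant $\frac12$ is within a factor of four of the best possible. Indeed, with no judges and $p_0=1/2$, we have $A=c_{\rm H}/4$ and $\rho_{P_0}\sim2A/\varepsilon^2$.

## 5. A Multilevel Escalation Policy

### 5.1. High-Level Description

The policy takes a ladder of classifiers $Y_0,\dots,Y_m$ whose top rung is the human, $Y_m=X$. It applies $Y_0$ to every item and samples the corrections $\Delta_k=Y_k-Y_{k-1}$. A first stage measures how often adjacent rungs disagree and sets the sampling rate for the second. No accuracy information is supplied to the policy.

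### 5.2. Policy Construction

Fix weights $a_1,\dots,a_m>0$ with $\sum_ka_k\le1$. To *process an item at rate* $\theta$, set $q_k=\min\{1,\theta/a_k\}$ and draw independent $Z_k\sim\operatorname{Bernoulli}(q_k)$. Compute $Y_0$, and compute $\Delta_k$ whenever $Z_k=1$. Each classifier's seed is drawn once per item.

**Algorithm 1 (Multilevel escalation).**

1. Buy $2n$ items, where $n=\lceil24p_1\varepsilon^{-2}\log(2/\alpha)\rceil$.
2. Process the first $n$ items at rate $\theta_1=\varepsilon/p_1$. Let $\bar V$ be the average of $V=\sum_ka_kZ_k|\Delta_k|/q_k$.
3. Process the other items at rate $\theta_2=\max\{\varepsilon,2\bar V\}/p_1$. Let $\bar U$ be the average of $U=Y_0+\sum_kZ_k\Delta_k/q_k$.
4. Choose $H_1$ if $\bar U\ge(p_0+p_1)/2$, and $H_0$ otherwise.

**Proposition 1 (Feasibility and cost).** Algorithm 1 is feasible for every ladder and all such weights. Suppose that under $P$ the classifier $Y_k$ has expected cost at most $s_k$, where $s_0\le\dots\le s_m$. Put $w=\sum_ka_kP(Y_k\ne Y_{k-1})$. Then

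$$
\mathbb E_P[S]\le2ns_0+\frac{4n(\varepsilon+w)}{p_1}\sum_{k=1}^m\frac{s_k}{a_k}. \tag{3}
$$

### 5.3. The Area Law

Taking near-optimal classifiers at doubling budgets gives the main result.

**Theorem 3 (Area law).** Let $p_1\le3/4$ and $\alpha\le1/4$. Put

$$
B=\frac{p_1c_{\rm data}+A+\varepsilon c_{\rm H}}{\varepsilon^2},\qquad m=\Big\lceil\log_2\frac{p_1}{\varepsilon}\Big\rceil .
$$

For every system of judges,

$$
\tfrac1{72}\,BL\ \le\ C^*(\alpha)\ \le\ 10^4\,m\,BL .
$$

The constants have not been optimized. If $\varepsilon\le1/2$, the condition $p_1\le3/4$ can be arranged by exchanging the two labels. The factor $m$ depends only on the relative gap, so it stays bounded for rare events tested to a fixed relative precision. The lower bound also applies to any procedure in this model that returns a uniformly valid confidence interval shorter than $\varepsilon$, because such an interval yields a test.

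When the error falls as a power of the budget, the logarithm disappears away from one critical exponent.

**Corollary 1 (Power-law curves).** In the setting of Theorem 3, let $c_{\rm data}\le1$ and $c_{\rm H}\ge2$. Suppose that $(1+c)^\gamma\operatorname{err}(c)$ lies between two positive constants on $[0,c_{\rm H}/2]$, where $\gamma>0$ and $\gamma\ne1$. Then

$$
C^*(\alpha)=\Theta\Big(\Big(\frac{c_{\rm H}^{\max\{1-\gamma,0\}}}{\varepsilon^2}+\frac{c_{\rm H}}{\varepsilon}\Big)L\Big).
$$

The implied constants depend only on $\gamma$ and the two given constants.

A threshold of this kind is familiar from multilevel upper bounds (Giles 2008). Here it constrains every policy, on every system with such a curve.

### 5.4. The Logarithm Cannot Be Removed

**Theorem 4 (Both ends are attained).** For an integer $\ell\ge4$, set $p_0=1/4$, $\varepsilon=4^{-\ell}$, $c_{\rm H}=2^\ell$ and $c_{\rm data}=1$, so that $m=2\ell-1$. There are two systems of judges, each with $B=\Theta(\ell/\varepsilon^2)$ and

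$$
\frac1{192(1+c)}\le\operatorname{err}(c)\le\frac3{1+c}\qquad(0\le c\le c_{\rm H}/8),
$$

such that $\lim_{\alpha\to0}C^*(\alpha)/L$ is at least $\ell^2/(14\varepsilon^2)$ for the first and at most $16\ell/\varepsilon^2$ for the second.

In the first system, subtler defects can be found only by more expensive judges. In the second, the same detection power is spread over many cheap judges. One randomly chosen cheap judge then informs all levels of difficulty at once.

## 6. First-Order Optimal Design with Unknown AI Accuracy

### 6.1. A Policy That Learns Its Bet

Let $N_{\rm fix}(\alpha)$ be the least number of labels with which a Neyman–Pearson test of $p_0$ against $p_1$ has both errors at most $\alpha$. That test is monotone, so it is also valid for $H_0$ and $H_1$. Considering laws with constant reports shows that every feasible policy has $N\ge N_{\rm fix}(\alpha)$.

By Chernoff (1952), $N_{\rm fix}(\alpha)/L\to\nu_0$, where $1/\nu_0$ is the Chernoff information of the two Bernoulli laws. It satisfies

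$$
\varepsilon^2/2\le1/\nu_0<\min\{\operatorname{kl}(p_0\|p_1),\operatorname{kl}(p_1\|p_0)\}.
$$

For $\nu\ge\nu_0$, define

$$
\Gamma_P(\nu)=\nu\inf\{c:I_P(c)\ge1/\nu\}.
$$

Fix an enumeration of the simple fair bets against each hypothesis.

**Algorithm 2 (Learn, bet and fall back).** The input is a pool size $N\ge N_{\rm fix}(\alpha/2)$.

1. Query all sources on the first $s=\lceil\sqrt N\rceil$ items. If $s=N$, go to step 5. Bet against $H_0$ if the label average is at least $(p_0+p_1)/2$, and against $H_1$ otherwise.
2. The candidates are those among the first $s$ bets against that hypothesis with $|\log W|\le\log s$. Estimate each candidate's growth and cost by averaging $\mathbb E[\log W\mid\omega]$ and $\mathbb E[\text{cost}\mid\omega]$ over the $s$ items.
3. Among candidates with estimated growth at least $\log(2/\alpha)/(N-s)+s^{-1/4}$, select one of least estimated cost. If there is none, go to step 5.
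4. Play it on the remaining items. If the product of payoffs reaches $2/\alpha$, stop and reject the hypothesis being bet against.
5. Otherwise, reveal the first $N_{\rm fix}(\alpha/2)$ labels and apply the Neyman–Pearson test.

**Theorem 5 (Exact first-order cost).** Algorithm 2 is feasible at every level. Let $\alpha\to0$ with $N\ge N_{\rm fix}(\alpha/2)$ and $N/L\to\nu<\infty$.

(i) For every fixed $P\in H_0\cup H_1$, Algorithm 2 has $\mathbb E_P[S]/L\to\Gamma_P(\nu)$. No feasible policies with $N/L\to\nu$ have a smaller lower limit.

(ii) For every channel,

$$
\lim_{\alpha\to0}\frac{C^*(\alpha)}L=\inf_{\nu\ge\nu_0}\Big\{c_{\rm data}\nu+\max_h\Gamma_{P_h}(\nu)\Big\}.
$$

Thus knowing the channel can help to choose the pool, but gives no further first-order saving. The convergence is pointwise in $P$, and we make no claim of computational efficiency for Algorithm 2.

### 6.2. What a Pilot Cannot Provide

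Section 6 of Ham et al. (2026) attains the known-channel cost with a pilot of size $o(L)$. Its level-$\alpha$ guarantee is conditional on a good pilot. Its unconditional guarantee adds the inverse square of the pilot's per-label sample size, which is eventually much larger than $\alpha$.

Lemma 2 shows that an additional error term cannot in general be avoided. Take their example with $p_0=0.1$, $p_1=0.2$, a judge of sensitivity and specificity $0.8$, unit item and AI prices, and $c_{\rm H}=50$. Since $2/\operatorname{kl}(0.26\|0.32)<233$, their benchmark is at most $(233+o(1))L$. A procedure with unconditional errors at most $\alpha$ for all channels spends at least $50k_\alpha/\log(9/8)\ge(424-o(1))L$ on human labels alone, counting those in its pilot.

## 7. Conclusion

When validity may not rest on the judges, population testing and item-level labeling are nearly the same economic problem. Beyond the price of the items and a floor on human checks, the area under the cost–error curve determines the cost of testing up to one unavoidable logarithm. A ladder of good routers therefore gives a nearly optimal audit, and a cheap valid audit implies that good routers exist.

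The best constant in (2) as $\varepsilon\to0$ remains open, and lies between $1/2$ and $2$. The proof also relies on binary labels and exact human review. Graded outcomes and noisy reviewers would need further ideas.

# E-Companion

## EC.1. Additional Materials for Section 4

### EC.1.1. Proof of Lemma 1

Fix $Q$ in the hypothesis opposite to $P$. For a set $\sigma$ of sources, let $f_\sigma$ and $g_\sigma$ be the densities of the $\sigma$-marginals of $P$ and $Q$ with respect to that of $(P+Q)/2$.

Fix the policy's seed and a finite sequence of queries. The event that the policy makes exactly these queries and then stops is determined by their answers. On this event the answers have densities $\prod_if_{\sigma_i}$ and $\prod_ig_{\sigma_i}$, where $\sigma_i$ is the set of sources queried on item $i$. The log-likelihood ratio of the transcript is therefore

$$
\sum_i\Lambda_i,\qquad\Lambda_i=\log\frac{f_{\sigma_i}(\omega_i)}{g_{\sigma_i}(\omega_i)}. \tag{EC.1}
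$$

The same formula, with one term, holds for a design.

Let $D_i$ be the design that places its item in position $i$ and simulates the policy, drawing the other items from $P$ as part of its seed. Under $P$ this reproduces the actual experiment. Hence $\mathbb E_P\Lambda_i=\operatorname{KL}(P^{D_i}\|Q^{D_i})\in[0,\infty]$.

Let $D$ be the uniform mixture of the $D_i$. It does not depend on $Q$, and its expected cost is $\mathbb E_P[S]/N$. The transcript divergence equals $N\operatorname{KL}(P^D\|Q^D)$, and data processing through the decision shows that it is at least $k_\alpha$. Take the infimum over $Q$. The last claim follows from $I_P(c)\le c/\rho_P$. ∎

### EC.1.2. Proof of Theorem 1

By symmetry, let $P\in H_1$. A fair bet has $\mathbb E_QW\le1$ for all $Q\in H_0$. The inequality $\mathbb E_P\log W\le\operatorname{KL}(P^D\|Q^D)+\log\mathbb E_QW$ gives the first claim.

For the second, fix $\gamma<I_P(c)$. Let $\mathcal B$ be the set of bets, not necessarily fair, that have finitely many seed values, read boundedly many digits, and have expected cost below $c$ under $P$. It is closed under mixtures. Define

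$$
F(b,Q)=\mathbb E_P\log W-\mathbb E_QW+1,\qquad b\in\mathcal B,\ Q\in H_0 .
$$

*Step 1: $\sup_bF(b,Q)\ge\gamma$ for each $Q$.* Some design has cost at most $c$ and divergence above $\gamma$ against $Q$. Mixing slightly with the empty design makes the cost strictly below $c$.

Cost and divergence are averages over the seed. Truncate the divergence at a large constant and apply the law of large numbers to independent seeds. This gives a finite mixture of deterministic rules with the same two strict inequalities.

For each rule, the divergence is the supremum of $\mathbb E_P\log W-\mathbb E_QW+1$ over payoffs bounded between positive constants, as one sees by truncating the likelihood ratio. A rule and its payoff are specified by finitely many Borel functions, one for each sequence of queries. Each is a limit in $(P+Q)$-measure of functions of finitely many digits with values in the same set. By bounded convergence, this approximation preserves both strict inequalities.

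*Step 2: minimax.* The item space is compact, so $H_0$ is convex and weakly compact. The function $F$ is affine in each argument. It is continuous in $Q$ because $\omega\mapsto\mathbb E[W\mid\omega]$ is continuous.

Fan's (1953) theorem allows $\min$ and $\sup$ to be exchanged when the function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. Hence $\sup_b\min_QF(b,Q)\ge\gamma$. For $\gamma'<\gamma$, choose $b$ with $\min_QF(b,Q)>\gamma'$. A small perturbation makes it simple.

*Step 3: fairness.* Divide $W$ by a rational $M$ slightly above $\max_{Q\in H_0}\mathbb E_QW$. Since $\log M\le M-1$, the new payoff $W'$ has growth above $\gamma'$. Also $\mathbb E_QW'\le1$ on $H_0$.

Let $u_x$ be the maximum of $\mathbb E[W'\mid\omega]$ over items with $X=x$. Laws supported on the two maximizers give $u_0\le1$ and $(1-p_0)u_0+p_0u_1\le1$. So (1) holds with $\lambda=(1-u_0)/p_0$. ∎

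### EC.1.3. Proof of Lemma 2

Obtain $Q$ from $P_0$ by changing a label $0$ to $1$ with probability $\varepsilon/(1-p_0)$, leaving the reports untouched. Then $Q$ has prevalence $p_1$, the reports keep their joint law, and $Q\ge\frac{1-p_1}{1-p_0}P_0$.

Thus $\Lambda_i=0$ unless the human is queried on item $i$, in which case

$$
\Lambda_i\le\log\frac{1-p_0}{1-p_1}\le\frac{\varepsilon}{1-p_1}.
$$

Formula (EC.1) requires only that the transcript be finite almost surely. Its expectation is at least $k_\alpha$, which proves the bound on human labels. For a design of expected cost $c$, the human is queried with probability at most $c/c_{\rm H}$. Hence $I_{P_0}(c)\le c\varepsilon/((1-p_1)c_{\rm H})$. ∎

### EC.1.4. Proof of Theorem 2

We use the following theorem of Daley (1980). If $T_n$ is a random walk from $T_0=0$ whose i.i.d. steps have mean $\mu>0$ and finite variance $v$, then $\sum_{n\ge0}\Pr(T_n\le0)\le(v+\mu^2)/\mu^2$. Equivalently,

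$$
\sum_{n\ge1}\Pr(T_n\le0)\le v/\mu^2. \tag{EC.2}
$$

We also use two elementary facts about $\psi(x)=3(x^{1/3}-1)$ for $x>0$:

$$
\log x\le\psi(x)\le x-1,\qquad\tfrac12\psi(x)^2\le x-1-\log x. \tag{EC.3}
$$

The first follows from $\log t\le t-1$ and the concavity of $\psi$. For the second, put $x=t^3$. The right side minus the left vanishes at $t=1$ and has derivative $3(t-1)^3/t$ in $t$.

All unconditional expectations below are under $P_0$. Consider a bet with expected cost $\kappa$ and growth $g>0$ that is fair against $H_1$:

$$
\mathbb E[W\mid\omega]\le1+\lambda(p_1-X).
$$

Then $g\le\mathbb E[W-1]\le\lambda\varepsilon$, so $\lambda>0$. Also $\kappa>0$, because a fair bet without queries has no positive growth.

*Step 1: a signal of the label.* Put

$$
\xi=\psi(W)/\lambda,\qquad b(\omega)=p_1-X-\mathbb E[\xi\mid\omega].
$$

By fairness and (EC.3), $b\ge0$ everywhere, and $\mathbb Eb\le\varepsilon-g/\lambda\le\varepsilon$. Markov's inequality gives $P_0(b>\eta)\le\varepsilon/\eta$. Moreover,

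$$
\mathbb E\xi^2\le\frac{2(\lambda\varepsilon-g)}{\lambda^2}\le\frac{\varepsilon^2}{2g}, \tag{EC.4}
$$

where the last step maximizes over $\lambda$.

*Step 2: classifiers.* Run the bet $n$ times on one item with independent seeds, reusing answers already bought. Guess $X=0$ if the average of $\xi_1,\dots,\xi_n$ exceeds $p_1-\frac12$, and guess $X=1$ otherwise. The expected cost is at most $n\kappa$.

Let $r_n$ be the probability that the guess is wrong and $b\le\eta$. Then

$$
\operatorname{err}(n\kappa)\le\varepsilon/\eta+r_n .
$$

*Step 3: summing the errors.* Fix $\omega$ with $b(\omega)\le\eta$. The steps $(1-2X)(\xi_i-p_1+\frac12)$ are conditionally i.i.d., with variance at most $\mathbb E[\xi^2\mid\omega]$. Their mean is $\frac12-b$ if $X=0$ and $\frac12+b$ if $X=1$, so it is at least $\frac12-\eta$.

A wrong guess at time $n$ forces the sum of the first $n$ steps to be nonpositive. Apply (EC.2), integrate over $\omega$, and use (EC.4):

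$$
\sum_{n\ge1}r_n\le\frac{\mathbb E\xi^2}{(\frac12-\eta)^2}\le\frac{2\varepsilon^2}{(1-2\eta)^2g}.
$$

*Step 4: integrating.* The curve is at most one, is nonincreasing, and vanishes beyond $c_{\rm H}$. Therefore

$$
A\le\kappa+\frac{\varepsilon c_{\rm H}}\eta+\frac{2\varepsilon^2}{(1-2\eta)^2}\cdot\frac\kappa g .
$$

Now play the bet only with probability $\theta$, and otherwise make no query and pay $1$. This is a fair bet with cost $\theta\kappa$ and growth $\theta g$. Applying the last display to it and letting $\theta\to0$ removes the first term.

Thus $\kappa/g$ is at least the right side of (2) for every fair bet with positive growth. By Theorem 1, so is $c/I_{P_0}(c)$ for every $c>0$. ∎

## EC.2. Additional Materials for Section 5

### EC.2.1. Proof of Proposition 1

Fix $P\in H_0\cup H_1$ with prevalence $p$. In the first stage, $\mathbb EV=w$ and $0\le V\le1/\theta_1$. If $w>\varepsilon$, the multiplicative Chernoff bound gives

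$$
\Pr(\bar V<w/2)\le\exp(-nw\theta_1/8)\le\exp\big(-n\varepsilon^2/(8p_1)\big)\le\alpha/2 .
$$

So, whatever the value of $w$, we have $\theta_2\ge\max\{\varepsilon,w\}/p_1$ with probability at least $1-\alpha/2$. Condition on such a first stage.

Telescoping gives $U=X+\sum_k(Z_k/q_k-1)\Delta_k$. Terms with $q_k=1$ vanish, and the others have $1/q_k=a_k/\theta_2$. Hence $\mathbb EU=p$, and

$$
|U-p|\le1+1/\theta_2\le2p_1/\varepsilon,\qquad\operatorname{Var}U\le p+w/\theta_2\le p+p_1 .
$$

Let $t=|p-(p_0+p_1)/2|\ge\varepsilon/2$. Then $\operatorname{Var}U\le2p_1+t\le5p_1t/\varepsilon$. By Bernstein's inequality, the decision is wrong with conditional probability at most

$$
\exp\Big(-\frac{nt^2}{2(5+\frac23)p_1t/\varepsilon}\Big)\le\exp\Big(-\frac{n\varepsilon^2}{24p_1}\Big)\le\frac\alpha2 .
$$

This proves feasibility. An item processed at rate $\theta$ has expected cost at most $s_0+2\theta\sum_ks_k/a_k$. Since $\theta_1+\mathbb E\theta_2\le2(\varepsilon+w)/p_1$, (3) follows. ∎

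### EC.2.2. Proof of Theorem 3

*Lower bound.* Write $\rho=\rho_{P_0}$. Lemma 2 gives $c_{\rm H}/\varepsilon\le4\rho$. Theorem 2 with $\eta=1/4$ gives

$$
A/\varepsilon^2\le8\rho+4c_{\rm H}/\varepsilon\le24\rho .
$$

Taking $Q=P_1$ shows that $I_{P_0}\le\operatorname{kl}(p_0\|p_1)\le\varepsilon^2/(p_1(1-p_1))$. Lemma 1 now yields $N\ge k_\alpha p_1/(4\varepsilon^2)$ and $\mathbb E_{P_0}[S]\ge k_\alpha(A+\varepsilon c_{\rm H})/(28\varepsilon^2)$. Hence $C^*(\alpha)\ge k_\alpha B/28\ge BL/72$.

*Upper bound.* Put $t_k=2^{k-m}c_{\rm H}$ for $0\le k\le m$. Then $\varepsilon c_{\rm H}/2\le t_0\le\varepsilon c_{\rm H}/p_1$.

For $k<m$, take a classifier with $P_0$-cost at most $t_k$ and $P_0$-error at most $\operatorname{err}(t_k)+\varepsilon$. Whenever its next query would raise its spending above $c_{\rm H}$, obtain the human label instead and output it. Call the result $Y_k$. This modification at most doubles the cost on each path, caps the cost at $2c_{\rm H}$, and does not increase the error.

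The total variation distance between $P_0$ and $P_1$ is $\varepsilon$. Under either law, $Y_k$ therefore has expected cost at most $2t_k+2\varepsilon c_{\rm H}\le6t_k$ and error at most $\operatorname{err}(t_k)+2\varepsilon$. The same bounds hold for $Y_m=X$. So we may take $s_k=6t_k$, and

$$
P_h(Y_k\ne Y_{k-1})\le d_k:=2\operatorname{err}(t_{k-1})+4\varepsilon .
$$

Choose $a_k=t_k/(2c_{\rm H})$. Monotonicity gives $t_k\operatorname{err}(t_{k-1})\le4\int_{t_{k-1}/2}^{t_{k-1}}\operatorname{err}(c)\,dc$, and these intervals do not overlap. Hence $c_{\rm H}w\le4A+4\varepsilon c_{\rm H}$. Also $\sum_ks_k/a_k=12mc_{\rm H}$. By (3),

$$
\mathbb E_{P_h}[C]\le\frac n{p_1}\big[2p_1c_{\rm data}+12\varepsilon c_{\rm H}+48m(4A+5\varepsilon c_{\rm H})\big]\le252\,m\,\frac{n\varepsilon^2}{p_1}B .
$$

Finally $n\varepsilon^2/p_1\le37L$, and $252\cdot37<10^4$. ∎

### EC.2.3. Proof of Corollary 1

The assumption gives $A=\Omega(c_{\rm H}^{\max\{1-\gamma,0\}})$, so the lower bound follows from Theorem 3.

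For the upper bound, use the ladder above with weights $a_k$ proportional to $\sqrt{t_k/d_k}$ and summing to one. Since $d_k\ge\varepsilon$, we have $\varepsilon+w\le2\sum_ka_kd_k$. Then (3) gives

$$
\mathbb E_{P_h}[S]\le\frac n{p_1}\Big[12\varepsilon c_{\rm H}+48\Big(\sum_k\sqrt{t_kd_k}\Big)^2\Big].
$$

Here $\sqrt{t_kd_k}=O\big(\sqrt{t_k(1+t_k)^{-\gamma}}+\sqrt{\varepsilon t_k}\big)$. Because $\gamma\ne1$, these terms are bounded by geometric sequences on each side of $t_k=1$. The squared sum is therefore $O(c_{\rm H}^{\max\{1-\gamma,0\}}+\varepsilon c_{\rm H})$. The pool costs $O(L/\varepsilon^2)$. ∎

### EC.2.4. Proof of Theorem 4

Give each item a depth $J$. Set $J=0$ when $X=0$. Given $X=1$, let $J=k$ with probability $2^{-k}/(1-2^{-\ell})$ for $1\le k\le\ell$. Under both $P_0$ and $P_1$, we have $2^{-k-2}\le\Pr(J=k)\le2^{-k-1}$.

- **System 1** has judges $k=1,\dots,\ell$. Judge $k$ costs $2^k$ and reports $\mathbf 1\{J=k\}$.
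- **System 2** has a unit-price judge for each string $i\in\{0,1\}^\ell$. Each item carries an independent uniform hidden string of length $\ell$. Judge $i$ reports $J$ if $i$ agrees with that string in its first $J$ bits, and reports $0$ otherwise.

*The curves.* In both systems, all depths from $1$ to $k$ can be detected at cost at most $2^{k+1}$. In System 2 this uses one judge for each prefix of length $k$. The remaining error is at most $2^{-k-1}$. Hence $\operatorname{err}(c)\le3/(1+c)$ for all $c$.

Under a deterministic rule, all items with $X=0$ follow one path, on which every answer is zero. Let $t$ be the cost of this path. The rule's expected cost under $P_0$ is at least $3t/4$.

Suppose $t<2^{\ell-1}$, so that the path omits the human. Let $k\ge1$ be least with $2^k>2t$. Then $k\le\ell$ and $2^k\le4t+2$. In either system, an item of depth $k$ follows the zero path with probability at least $1/2$. Whatever is guessed on that path, the error is at least $2^{-k-3}\ge1/(32t+16)$.

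A randomized classifier of cost at most $c\le c_{\rm H}/8$ has $t\le3c<2^{\ell-1}$ with probability at least $1/2$. Thus $\operatorname{err}(c)\ge1/(192(1+c))$. It follows that $A=\Theta(\ell)$ and $B=\Theta(\ell/\varepsilon^2)$.

*System 1.* Let $x=\varepsilon/\ell$. Form $Q\in H_1$ from $P_0$ by moving mass $x$ from depth $0$ to each positive depth. Then $Q(J=0)\ge1/2$. We bound the divergence of a deterministic rule by the sum of $(P_0-Q)^2/Q$ over its records.

If the zero path includes the human, then $t\ge2^\ell$. Even full observation of $J$ gives at most $x^2(2^{\ell+3}+2\ell^2)\le10x^2t$.

Otherwise the path queries a set $G$ of judges, and $t=\sum_{k\in G}2^k\ge|G|^2$. The record identifies each depth in $G$ and merges all other depths. The sum is then at most $x^2(4t+2|G|^2)\le6x^2t$.

So the divergence of every design is at most $14x^2$ times its expected cost. Hence $\rho_{P_0}\ge\ell^2/(14\varepsilon^2)$, and Lemma 1 gives the first bound. The limit exists by Theorem 5, whose proof does not use this theorem.

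*System 2.* Put $z_i=2^{R_i}\mathbf 1\{R_i\ne0\}$, and let $\bar z$ be the average of $z_i$ over all judges. Query one uniformly random judge $i$. Independently draw $Z\sim\operatorname{Bernoulli}(2^{-\ell})$, and query every source if $Z=1$. Define

$$
U=z_i+2^\ell Z(X-\bar z).
$$

The expected cost is at most $3$. For every possible item, $\mathbb E[U\mid\omega]=X$ and $|U-p_h|\le2/\varepsilon$.

Under $P_h$ we have $\bar z=X$ almost surely. Therefore $\mathbb EU^2=\sum_k\Pr(J=k)2^k\le\ell/2$, and $\mathbb E(U-p_{1-h})^2\le\ell$.

Let $\lambda=\varepsilon/(2\ell)$. The payoffs $1+\lambda(U-p_0)$ and $1+\lambda(p_1-U)$ lie in $[3/4,5/4]$ and are fair against $H_0$ and $H_1$, respectively. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, their growths under $P_1$ and $P_0$ are at least $\lambda\varepsilon-\lambda^2\ell=\varepsilon^2/(4\ell)$.

Take $\nu=4\ell/\varepsilon^2\ge\nu_0$. Theorem 1 gives $\Gamma_{P_h}(\nu)\le3\nu$, and Theorem 5(ii) bounds the limit by $4\nu$. ∎

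## EC.3. Additional Materials for Section 6

### EC.3.1. Proof of Theorem 5

*Feasibility.* Condition on step 1. If the policy bets against the true hypothesis, the product of payoffs is a nonnegative supermartingale. By Ville's inequality it reaches $2/\alpha$ with probability at most $\alpha/2$. The fallback test uses a fixed set of labels, so it errs with unconditional probability at most $\alpha/2$. Every error arises in one of these two ways.

*Lower bound in (i).* Let $c^*=\Gamma_P(\nu)/\nu$. Suppose that feasible policies with $N/L\to\nu$ have $\mathbb E_P[S]/N\le c<c^*$ along a subsequence. Lemma 1 gives $I_P(c)\ge\lim k_\alpha/N=1/\nu$, contradicting the definition of $c^*$.

*Upper bound in (i).* Fix $c>c^*$. Querying only the human shows that $I_P(c_{\rm H})>1/\nu_0\ge1/\nu$. Concavity and monotonicity then give $I_P(c)>1/\nu$. By Theorem 1, some fixed simple fair bet has cost below $c$ and growth above $1/\nu$.

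Let $c_{\rm all}=c_{\rm H}+\sum_jc_j$. There are at most $s$ candidates in each direction. Their log-payoffs are bounded by $\log s$ and their costs by $c_{\rm all}$. By Hoeffding's inequality and a union bound, with probability tending to one, step 1 chooses the correct direction and all estimates are accurate to within $s^{-1/4}/2$.

On that event, for small $\alpha$, the fixed bet is a candidate and passes step 3, because the threshold there tends to $1/\nu$. The selected bet therefore has true cost at most $c+s^{-1/4}$ and true growth at least

$$
\frac{\log(2/\alpha)}{N-s}+\frac{s^{-1/4}}2 .
$$

By Chebyshev's inequality, its product of payoffs fails to reach $2/\alpha$ with probability at most $4\sqrt s\,(\log s)^2/(N-s)$, which tends to zero.

Total query spending never exceeds $Nc_{\rm all}$. Hence

$$
\mathbb E_P[S]\le sc_{\rm all}+N(c+s^{-1/4})+o(N).
$$

Divide by $L$, and let $\alpha\to0$ and then $c\downarrow c^*$.

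*Part (ii).* For any $\nu\ge\nu_0$, apply (i) with $N=\max\{N_{\rm fix}(\alpha/2),\lceil\nu L\rceil\}$. This gives the upper bound.

For the lower bound, take policies within one cost unit of $C^*(\alpha)$, along a sequence of levels that attains the lower limit of $C^*(\alpha)/L$. Their ratios $N/L$ are bounded, because $c_{\rm data}>0$ and $C^*(\alpha)=O(L)$. Along a subsequence these ratios converge to some $\nu\ge\nu_0$. Apply the lower bound in (i) to $P_0$ and $P_1$. ∎
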